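# Universal Approximation Follows from a Weighted Average and a Geometric Series

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A short, self-contained proof is given of the theorem of Hornik, Stinchcombe, and White: networks with one hidden layer and an arbitrary, possibly discontinuous, squashing function approximate continuous functions uniformly on compact sets and Borel functions in probability. A Gaussian weighted average of finitely many values of the target is a quotient of two exponential sums. A geometric series removes the denominator, and a staircase turns each exponential into a network. No approximation theorem is assumed, and no integral or derivative appears.*

**Keywords**—Feedforward networks, Universal approximation, Squashing functions, Exponential sums, Softmax, Geometric series.

## 1. INTRODUCTION

More than thirty-five years have passed since Hornik, Stinchcombe, and White (1989, Theorem 2.4) proved that one hidden layer of squashing units suffices for universal approximation. With a single input the reason is visible in a picture, since steep units are nearly steps and steps add up to a staircase. With several inputs the picture fails, because each unit is constant along hyperplanes and cannot single out a small region. At this point the usual proofs call on a general theorem of analysis. How much of that theorem is needed? This paper shows that one inequality and a geometric series will do.

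The original proof applies the Stone-Weierstrass theorem to networks with product units, and reaches ordinary networks through trigonometric identities and a cosine squasher. Cybenko (1989) uses the Hahn-Banach theorem, the Riesz representation theorem, and uniqueness of Fourier transforms. His is still the proof presented in the survey of Mukherjee and Talukdar (2026). Funahashi (1989) uses a Fourier integral representation. The arguments of Leshno, Lin, Pinkus, and Schocken (1993) and Chong (2020) for nonpolynomial activations take polynomial approximation as given. Monico (2024) and Sung (2026) avoid these theorems, but they require continuous activations and use three and two hidden layers, respectively.

The simplest earlier proof known to me, and the closest to this one, uses exponentials. Linear combinations of the functions $e^{w\cdot x}$ form an algebra, which is dense by Stone-Weierstrass, and each exponential is then approximated as a function of one variable. See Diaconis and Shahshahani (1984) for the first step, and Pinkus (1999) and Telgarsky (2021) for the reduction to one variable. That proof is short because the whole multivariate difficulty lies inside the cited theorem.

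The present paper keeps the exponentials and resolves the difficulty directly. The target is approximated by a *quotient* of exponential sums, which is easy, and the division is carried out afterwards.

The ingredients are old. The quotient is the kernel average of Nadaraya (1964) and Watson (1964), a relative of Shepard's (1968) interpolant. It is well known that normalized Gaussian weights are a softmax of affine functions (Bishop, 2006, Section 4.2), and Hsu and Lai (2026) use this connection for approximation by attention. Nguyen, Lloyd-Jones, and McLachlan (2016) obtain the density of softmax quotients from Stone-Weierstrass. Approximating by quotients and then removing denominators is the plan of Runge's route to the Weierstrass theorem (see Pinkus, 2000). The staircase adapts the idea of Lemma A.2 of Hornik et al., and the passage to measurable functions is a standard σ-field argument. What I have not seen elsewhere is the combination of the softmax quotient with a geometric series that proves Lemma 2.1 below.

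Section 2 states the results. Section 3 compares the proof with its predecessors and notes its limits. All proofs are in the appendix.

## 2. MAIN RESULTS

The notation follows Hornik et al. Throughout, $r$ is a positive integer and $|\cdot|$ is the Euclidean norm. The continuous functions from $\mathbb R^r$ to $\mathbb R$ are denoted by $C^r$, and the Borel measurable ones by $M^r$.

**Definition 2.1**

For $G:\mathbb R\to\mathbb R$, the class $\Sigma^r(G)$ consists of all finite sums $\sum_j\beta_jG(A_j(x))$, where $\beta_j\in\mathbb R$ and each $A_j(x)=w_j\cdot x+b_j$ is an affine function on $\mathbb R^r$. □

**Definition 2.2**

A *squashing function* is a nondecreasing map $\Psi:\mathbb R\to[0,1]$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. □

Monotone functions are Borel measurable, so $\Sigma^r(\Psi)\subset M^r$.

**Definition 2.3**

A class $S\subset M^r$ is *uniformly dense on compacta in* $C^r$ if, for each $f\in C^r$, nonempty compact $K\subset\mathbb R^r$, and $\varepsilon>0$, some $g\in S$ satisfies $\sup_K|f-g|<\varepsilon$.

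For a Borel probability measure $\mu$ on $\mathbb R^r$, put
$$\rho_\mu(f,g)=\inf\{\varepsilon>0:\mu\{|f-g|>\varepsilon\}<\varepsilon\}.$$
The class $S$ is *$\rho_\mu$-dense in* $M^r$ if $\inf_{g\in S}\rho_\mu(f,g)=0$ for each $f\in M^r$. □

The proof consists of three independent lemmas. The first deals with the presence of several inputs.

**Lemma 2.1.** $\Sigma^r(\exp)$ is uniformly dense on compacta in $C^r$. □

The approximant can be written down. For a finite set $F\subset K$ and constants $n,c>0$, let
$$q_a(x)=c\,e^{n(2a\cdot x-|a|^2)},\qquad Q=\sum_{a\in F}q_a,\qquad P=\sum_{a\in F}f(a)\,q_a. \tag{1}$$
The appendix shows that, for suitable $F$, $n$, $c$, and $m$,
$$f\;\approx\;\frac PQ\;\approx\;P\sum_{k=0}^{m-1}(1-Q)^k\;\in\;\Sigma^r(\exp).$$

The second lemma says that squashing units can imitate an exponential unit.

**Lemma 2.2.** Let $\Psi$ be a squashing function, $T\in\mathbb R$, and $\varepsilon>0$. Some $H\in\Sigma^1(\Psi)$ satisfies $|H(t)-e^t|<\varepsilon$ for all $t\le T$. □

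The third passes from continuous targets to measurable ones.

**Lemma 2.3.** If $S\subset M^r$ is uniformly dense on compacta in $C^r$, then it is $\rho_\mu$-dense in $M^r$ for each Borel probability measure $\mu$. □

Together they give Theorem 2.4 of Hornik et al. in full.

**Theorem 2.1**

Let $\Psi$ be any squashing function, $r$ any positive integer, and $\mu$ any Borel probability measure on $\mathbb R^r$. Then $\Sigma^r(\Psi)$ is both uniformly dense on compacta in $C^r$ and $\rho_\mu$-dense in $M^r$. □

Thus $\Psi$ may have jumps and flat stretches, $\mu$ may have atoms or unbounded support, and the measurable target need not be integrable. Vector-valued targets are handled by placing one network for each coordinate side by side.

Hornik et al. also treat the class $\Sigma\Pi^r(G)$ spanned by finite products of the functions $G(A(x))$, with $A$ affine. This class plays no part in the proof of Theorem 2.1. However, a change of weights in (1) recovers their Theorems 2.1 and 2.2 as well.

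**Theorem 2.2**

If $G$ is continuous and not constant, both conclusions of Theorem 2.1 hold for $\Sigma\Pi^r(G)$. □

## 3. DISCUSSION AND CONCLUDING REMARKS

The claim of simplicity concerns complete proofs, in which any approximation theorem that is used must also be proved. A reader who takes Stone-Weierstrass for granted gets Lemma 2.1 at once. The relevant comparison is therefore between the two paragraphs that prove Lemma 2.1 and the arguments they replace.

The textbook proof of Stone-Weierstrass approximates $|t|$ by polynomials, deduces that a closed algebra is a lattice, interpolates at pairs of points, and makes two successive covering arguments. The elementary proof of Brosowski and Deutsch (1981) separates a point from a closed set, then separates two closed sets, and then sums over level sets of the target. Here the target is sampled on one finite net, and the approximant is given by a formula.

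The nearest competitors are the kernel proofs, such as Bernstein's polynomials in suitably rescaled variables $e^{x_1},\dots,e^{x_r}$. They share with the present proof the division of sample points into near and far. But their weights must lie in the algebra, sum to one, and concentrate, all at once. This calls for a special kernel, together with a moment calculation or an estimate of a normalizing integral. Once division is allowed, the weights sum to one by definition, and they concentrate because a far weight is much smaller than a near one. The normalizer $Q$ never has to be evaluated, since the geometric series needs only its positivity.

The argument also shows which hypotheses matter. Monotonicity of $\Psi$ is used only to ensure measurability. Lemma 2.2 holds for any bounded $\Psi$ with the same two limits, with the constant $3$ in its proof replaced by $3+\sup|\Psi|$. This recovers the extension to bounded sigmoidal functions due to Jones (1990) and Chen, Chen, and Liu (1992).

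The construction is not economical. The minimum of $Q$ can be very small, so that the series converges slowly and the network is very large. Useful bounds on the number of hidden units require other methods, for which see Pinkus (1999).

## MATHEMATICAL APPENDIX

The uniform statements use only the basic properties of compact sets and continuous functions. Lemma 2.3 also uses the continuity of a probability measure along decreasing sets, and the fact that every Borel function is a pointwise limit of simple functions.

**Proof of Lemma 2.1**

Fix $f$, $K$, and $\varepsilon>0$, and let $L=\max_K|f|$. Choose $\delta>0$ so that $|f(x)-f(y)|<\varepsilon$ whenever $x,y\in K$ and $|x-y|<2\delta$. Choose a finite set $F\subset K$ that has a point within $\delta$ of every point of $K$. Define $q_a$, $Q$, and $P$ by (1). The ratios $q_a/Q$ are positive, sum to $1$, and do not depend on $c$.

*Step 1: the average.* Let $x\in K$, and take $b\in F$ with $|x-b|\le\delta$. If $a\in F$ and $|f(x)-f(a)|\ge\varepsilon$, then $|x-a|\ge2\delta$, so
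$$\frac{q_a(x)}{Q(x)}\le\frac{q_a(x)}{q_b(x)}=e^{n(|x-b|^2-|x-a|^2)}\le e^{-3n\delta^2}. \tag{2}$$
Hence
$$\left|f(x)-\frac{P(x)}{Q(x)}\right|\le\sum_{a\in F}|f(x)-f(a)|\,\frac{q_a(x)}{Q(x)}\le\varepsilon+2L\,(\#F)\,e^{-3n\delta^2}.$$
Fix $n$ so large that the right side is below $2\varepsilon$.

*Step 2: the series.* Fix $c$ so small that $Q\le1$ on $K$. Then $0\le1-Q\le1-\min_KQ<1$ on $K$, so
$$\frac PQ=\sum_{k=0}^\infty P\,(1-Q)^k\qquad\text{uniformly on }K.$$
The vector space $\Sigma^r(\exp)$ contains $1$, $P$, and $Q$, and it is closed under products because $e^Ae^{A'}=e^{A+A'}$. It therefore contains every partial sum of the series. A long enough partial sum is within $3\varepsilon$ of $f$ on $K$. □

**Proof of Lemma 2.2**

Let $\delta=\varepsilon/3$, choose an integer $N\ge e^T/\delta$, and put $t_j=\log(j\delta)$ for $1\le j\le N$. For $t\le T$,
$$\sum_{j=1}^N1_{\{t\ge t_j\}}=\lfloor e^t/\delta\rfloor. \tag{3}$$
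Choose $\eta>0$ so that the $t_j$ are at least $2\eta$ apart. By the limits of $\Psi$, there is $\lambda>0$ with $|\Psi(\lambda s)-1_{\{s\ge0\}}|\le1/N$ whenever $|s|\ge\eta$. Set
$$H(t)=\delta\sum_{j=1}^N\Psi(\lambda(t-t_j)).$$
Compare $H(t)/\delta$ with (3) term by term. At most one $j$ has $|t-t_j|<\eta$, and its term differs by at most $1$. The other terms differ by at most $1$ in total. The floor differs from $e^t/\delta$ by less than $1$. Hence $|H(t)-e^t|<3\delta=\varepsilon$. □

**Proof of Lemma 2.3**

Call $f,g\in M^r$ *$\varepsilon$-close* if $\mu\{|f-g|>\varepsilon\}<\varepsilon$. This implies $\rho_\mu(f,g)\le\varepsilon$. Two facts are needed.

(a) If $|f-g|\le|f_1-g_1|+|f_2-g_2|$ and both pairs on the right are $\varepsilon$-close, then $f$ and $g$ are $2\varepsilon$-close, by the union bound.

(b) If $f_n\to f$ pointwise, then $f_n$ is $\varepsilon$-close to $f$ for large $n$, because the sets $\bigcup_{k\ge n}\{|f_k-f|>\varepsilon\}$ decrease to the empty set.

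Let $W$ consist of those $f\in M^r$ that are, for every $\varepsilon>0$, $\varepsilon$-close to some continuous function. It contains $C^r$ and is closed under scalar multiples. By (a) it is closed under sums and maxima of two functions, and by (a) and (b) under pointwise limits of sequences. The sets $B$ with $1_B\in W$ therefore form a σ-field. This σ-field contains each half-space $\{x_i>u\}$, whose indicator is the limit of $\min(1,n\max(0,x_i-u))$, and so it contains every Borel set. Thus $W$ contains all simple functions, and taking limits gives $W=M^r$.

Now let $f\in M^r$ and $\varepsilon>0$, and take $g\in C^r$ that is $\varepsilon$-close to $f$. Choose $g_n\in S$ within $1/n$ of $g$ on the ball $\{|x|\le n\}$. Then $g_n\to g$ pointwise, so by (b) and (a) some $g_n$ is $2\varepsilon$-close to $f$. □

**Proof of Theorem 2.1**

Given $f\in C^r$, $K$, and $\varepsilon>0$, Lemma 2.1 provides a sum $\sum_j\beta_je^{A_j}$ within $\varepsilon$ of $f$ on $K$. Let $T$ be an upper bound for all the $A_j$ on $K$. Take $H$ from Lemma 2.2 with error below $\varepsilon/(1+\sum_j|\beta_j|)$. Then $\sum_j\beta_jH(A_j(x))$ is within $2\varepsilon$ of $f$ on $K$. It belongs to $\Sigma^r(\Psi)$ because a composition of affine maps is affine. This proves the first assertion, and Lemma 2.3 gives the second. □

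The proof of the main theorem is now complete. What follows concerns only product units.

**Proof of Theorem 2.2**

The class $E=\Sigma\Pi^r(G)$ is a vector space of continuous functions that is closed under products. It contains the constants, since $G$ is somewhere nonzero. It separates points, since an affine map can send two distinct points to two numbers at which $G$ differs.

Fix $f$, $K$, and $\varepsilon>0$. The set $Z=\{(x,y)\in K^2:|f(x)-f(y)|\ge\varepsilon\}$ is compact and is covered by the open sets $\{(x,y):h(x)\ne h(y)\}$, $h\in E$. Hence there are $h_1,\dots,h_l\in E$ for which
$$d(x,y)=\sum_{i=1}^l(h_i(x)-h_i(y))^2$$
is positive on $Z$. Rescale the $h_i$ so that $d\le1/2$ on $K^2$, and choose $\delta\in(0,1/2)$ with $d\ge2\delta$ on $Z$. Since $d(a,a)=0$, compactness gives a finite $F\subset K$ such that each $x\in K$ has $d(x,b)<\delta$ for some $b\in F$.

Put $q_a=c\,(1-d(\cdot,a))^n$, with $c>0$ and $n$ a positive integer. These functions belong to $E$ and are positive on $K$. Form $P$ and $Q$ from them as in (1). For $x\in K$ and $a\in F$ with $|f(x)-f(a)|\ge\varepsilon$,
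$$\frac{q_a(x)}{Q(x)}\le\left(\frac{1-2\delta}{1-\delta}\right)^n,$$
and the right side tends to $0$. With this bound in place of (2), and $E$ in place of $\Sigma^r(\exp)$, the rest of the proof of Lemma 2.1 applies unchanged. Lemma 2.3 then gives $\rho_\mu$-density. □
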